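# Multi-Agent Contract Design: How Much Stochastic Dominance Is Needed with Individual Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contracts for agents who each produce their own observable outcome, when the principal's reward is increasing, *IR-supermodular*, and in $[0,1]$. Castiglioni, Marchesi, and Gatti showed that optimal contracts are inapproximable in general, but computable in polynomial time if every agent's actions are ordered by *first-order stochastic dominance* (FOSD). We ask how far this condition can be relaxed.

For near-optimal contracts, it cannot be relaxed at all. For *every* fixed set of outcome distributions containing an incomparable pair, it is NP-hard to distinguish constant from exponentially small optimal utility.

We then study the best *additive* error achievable in polynomial time, for scalar outcomes and oracle access to the reward. If FOSD holds up to a factor $1-\delta$, error $1-\sqrt{1-\delta}$ is achievable for any number of agents, while beating $\max_{K\ge2}(\delta+\dots+\delta^{K-1})/K$ takes exponentially many queries. These bounds are always within a factor $5/4$. The best error is $\delta/2+O(\delta^2)$ as $\delta\to0$, and $1-\sqrt{2(1-\delta)}+O(1-\delta)$ as $\delta\to1$. It is exactly $\delta/2$ for two actions. If instead the actions form $w$ FOSD chains, it is exactly $1-1/w$. The bound $1-\sqrt{1-\delta}$ extends to Bayesian instances with an explicitly listed prior.

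## 1 Introduction

A principal who hires several agents can often see what each of them produces, but not how hard each works. Castiglioni, Marchesi, and Gatti [CMG23] introduced a computational model of this situation. Agents are paid for their own outcomes, while the principal's reward depends on all the outcomes together.

For rewards with increasing returns, they prove two contrasting results. In general, every constant approximation is NP-hard. Under FOSD, meaning that costlier actions give stochastically better outcomes, an optimal contract can be found in polynomial time.

Many agents fall between these cases. A salesperson who chooses between a safe client and a risky one violates FOSD. So may an agent whose distributions were estimated from data. This raises two questions. Does a weaker condition give the same tractability? If not, how much does a violation cost the principal?

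### 1.1 Original Contributions

In Section 4 we answer the first question. Fix any collection of outcome distributions, in any dimension. If two of them are incomparable under FOSD, the problem is NP-hard to approximate within a factor exponential in the number of agents (Theorem 1). This already applies to two actions and three scalar outcomes. The hardness result of [CMG23] gives constant factors, and uses a dimension and a number of actions that grow with the factor.

In Section 5 we address the second question for scalar outcomes. The table shows the smallest additive error achievable in polynomial time with a reward oracle. All lower bounds are unconditional and exponential in the number of agents.

| Condition on each agent | Best additive error |
|---|---|
| Actions form $w$ FOSD chains | exactly $1-1/w$ |
| Two actions, FOSD up to a factor $1-\delta$ | exactly $\delta/2$ |
| FOSD up to a factor $1-\delta$ | between $\max_{K\ge2}\frac{\delta+\dots+\delta^{K-1}}{K}$ and $1-\sqrt{1-\delta}$ |
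| The same, as $\delta\to0$ | $\delta/2+O(\delta^2)$ |
| The same, as $\delta\to1$ | $1-\sqrt{2(1-\delta)}+O(1-\delta)$ |

None of these errors depends on the number of agents. In this model, the restriction to scalar outcomes cannot simply be dropped: in two dimensions, any $\delta>0$ allows an error close to $1$ (Proposition 1). We do not determine the exact error for intermediate $\delta$ and more than two actions.

All our algorithms round one convex relaxation, introduced in Section 3. The main technical step compares the agents' almost-ordered distributions with an exactly ordered family, obtained by isotonic quantile regression. This step produces the square root. In Section 6 we carry it over to agents with private types.

### 1.2 Related Works

**Works on Multi-Agent Contracts.** The closest work is [CMG23]. Its Theorems 3 and 4 are the two results recalled above, and we know of no earlier result that interpolates between them. Most other work studies a single joint outcome [BFN06, DEFK23]. Supermodular rewards can be inapproximable there too [DDPP24, EFMS26], but in that model one agent's action affects the others' payments. Cacciamani et al. [CBCG24] allow general outcome distributions, represented explicitly over all action profiles. Leshno and Levy [LL02] proposed a different, area-based notion of almost stochastic dominance.

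**Works on Submodular Minimization.** Supermodularity on a chain is also the boundary of tractability for constraint satisfaction with free unary constraints [DJKK08, KZ13]. Theorem 1 follows that pattern, under the added requirements that the reward be increasing, have increasing returns, and be averaged over prescribed distributions.

Our relaxation uses the Lovász extension on products of chains [Lov83, Bac19]. The query bounds use the symmetry-gap idea of Vondrák [Von13], which Ene, Vondrák, and Wu [EVW13] applied to minimization. The algorithms for $w$ chains and for two actions adapt the rounding ideas used for submodular vertex cover [GKTW09, IN09]. Isotonic regression is classical [RWD88].

## 2 The Principal-Multi-Agent Problem

We use the model of [CMG23]. There are $n$ agents, a set $A$ of $\ell$ actions, and a set $\Omega\subset\mathbb R_+^q$ of $m$ outcomes. Action $a$ of agent $i$ costs $c_{i,a}\in[0,1]$ and draws an outcome from $F_{i,a}$, independently of the other agents. Every agent has an action of cost zero. We call $(F_{i,a})_{a\in A}$ the agent's *technology*.

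The reward $g:\mathbb R_+^{nq}\to\mathbb R$ takes values in $[0,1]$ on $\Omega^n$. Throughout, it is increasing and *IR-supermodular*:
$$g(\boldsymbol\omega+\boldsymbol d)-g(\boldsymbol\omega)\le g(\boldsymbol\omega'+\boldsymbol d)-g(\boldsymbol\omega')\qquad\text{for all }\boldsymbol\omega\le\boldsymbol\omega',\ \boldsymbol d\ge0.$$
Such functions are closed under sums. They are also closed under composition with a convex nondecreasing $\psi:\mathbb R\to\mathbb R$, because $\psi(z+\Delta)-\psi(z)$ is nondecreasing in $z$ and in $\Delta\ge0$. We write $R_{\boldsymbol a}$ for the expected reward of an action profile $\boldsymbol a$.

### 2.1 Contracts and Approximation

A contract gives each agent a nonnegative payment for each of their outcomes and recommends a best response. An action is *inducible* if some contract can recommend it. Let $\widehat P_{i,a}$ be the least expected payment that induces $a$, which is computable by linear programming. By [CMG23, Theorem 1], the principal's optimal utility is
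$$\mathrm{OPT}=\max_{\boldsymbol a\text{ inducible}}\Big(R_{\boldsymbol a}-\sum_i\widehat P_{i,a_i}\Big)\in[0,1].$$

As in [CMG23], an oracle returns $g(\boldsymbol\omega)$ for $\boldsymbol\omega\in\Omega^n$. Inputs and answers are rationals of polynomial length. That paper also treats $R_{\boldsymbol a}$ as computable, as shorthand for sampling. We make the sampling explicit, and claim no query bound against an oracle that returns $R_{\boldsymbol a}$ with unlimited precision.

**Definition 1.** Consider a class of instances.

- Error $\gamma$ is *achievable* if, for every $\epsilon>0$, a randomized algorithm running in time polynomial in the instance size and $1/\epsilon$ returns, with high probability, a contract of utility at least $\mathrm{OPT}-\gamma-\epsilon$.
- Error $\gamma$ is *unavoidable* if, for every $\epsilon>0$, there is $c>0$ such that the following holds for all large $n$. For every randomized algorithm making at most $2^{cn}$ queries, some $n$-agent instance has $\mathrm{OPT}\ge\gamma-\epsilon$, yet the algorithm's expected reward on it is at most $2^{-cn}$.

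The *best error* of the class is the infimum of its achievable errors.

### 2.2 On the Distance from FOSD

A set $\Omega'\subseteq\Omega$ is *comprehensive* if it is downward closed in $\Omega$. A distribution $F'$ *dominates* $F$ if $F'(\Omega')\le F(\Omega')$ for every comprehensive $\Omega'$. A *chain* is a set of pairwise comparable distributions.

**Definition 2.** Let $\delta\in[0,1)$. A technology is *$\delta$-FOSD* if its actions can be ordered as $a_1,\dots,a_\ell$ so that
$$(1-\delta)\,F_{a_k}(\Omega')\le F_{a_j}(\Omega')\qquad\text{for all }j<k\text{ and all comprehensive }\Omega'.$$
Its *width* is the least number of chains that cover it.

For scalar outcomes $o_1<\dots<o_m$, we identify $F_{i,a}$ with its *CDF vector* $v_{i,a}\in[0,1]^{m-1}$, where $v_{i,a,t}$ is the probability of an outcome at most $o_t$. Then $\delta$-FOSD reads $(1-\delta)v_{i,a_k}\le v_{i,a_j}$ for $j<k$. A valid order can be found greedily. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

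**Definition 3.** The *defect* of two CDF vectors $v_1,v_2$ is the least $\delta\ge0$ such that some convex combination $v$ of them satisfies $(1-\delta)v\le v_1\wedge v_2$.

A $\delta$-FOSD pair has defect at most $\delta$, as the later of the two actions shows.

## 3 Reducing Principal-Multi-Agent Problems to Convex Programs

In this section outcomes are scalar. Let $\mathcal D$ be the set of matrices in $[0,1]^{n\times(m-1)}$ with nondecreasing rows. It is convex, contains $0$, and is closed under $\wedge$ and $\vee$. For $x\in\mathcal D$, let the *loss* $L(x)\in[0,1]$ be the expectation of $1-g$ when agent $i$'s outcome has CDF vector $x_i$. This is a polynomial that is affine in each row.

**Lemma 1.** *On $\mathcal D$, the gradient $\nabla L$ is nonnegative and coordinatewise nonincreasing. Hence $L$ is nondecreasing, and it is concave along nonnegative directions.*

### 3.1 The Relaxation

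Let $\pi=(\pi_1,\dots,\pi_n)$ be distributions over the agents' inducible actions. For $u\in(0,1]$, define $Q(u)\in\mathcal D$ by taking quantiles separately in each coordinate:
$$Q_{i,t}(u):=\max\{z:\ \pi_i(\{a:v_{i,a,t}\ge z\})\ge u\}.$$
Our relaxation minimizes
$$C(\pi):=\Lambda(\pi)+\sum_{i,a}\pi_i(a)\widehat P_{i,a},\qquad\text{where}\quad\Lambda(\pi):=\int_0^1L(Q(u))\,du.$$
If $\pi$ is concentrated on a profile $\boldsymbol a$, then $\Lambda(\pi)=1-R_{\boldsymbol a}$. Thus $\min C\le1-\mathrm{OPT}$. Intuitively, the principal fixes the marginals $\pi_i$ in advance, but may correlate the recommendations after seeing the agents' luck.

**Lemma 2.** *The function $\Lambda$ is convex. In time polynomial in the instance size and $1/\epsilon$, one can construct a convex piecewise-linear function $\widehat\Lambda$, with polynomial-time value and subgradient oracles, such that with high probability $|\widehat\Lambda-\Lambda|\le\epsilon$ everywhere.*

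The ellipsoid method [GLS88] therefore finds $\pi$ with $C(\pi)\le1-\mathrm{OPT}+2\epsilon$.

### 3.2 Preliminary Technical Results

Fix an order on each agent's actions. For $s\in(0,1]$, let $a_i(s)$ be the first action at which the cumulative mass of $\pi_i$ reaches $s$. Let $x(s)\in\mathcal D$ have rows $v_{i,a_i(s)}$. We index matrix entries by $j=(i,t)$.

The next lemma compares $x(s)$ with any exactly ordered family.

**Lemma 3.** *Let $y:(0,1]\to\mathcal D$ be a nonincreasing step function. There are functions $\psi_j\ge0$ such that:*

1. $L(y(s))=L(0)+\sum_j\psi_j(y_j(s))\,y_j(s)$;
2. $\Lambda(\pi)\ge L(0)+\sum_j\int_0^1\psi_j(y_j(s))\min\{x_j(s),y_j(s)\}\,ds$;
3. $L(x(s))\le L(0)+\sum_j\psi_j(y_j(s))\max\{x_j(s),y_j(s)\}$, *provided that $x_j(s)=0$ whenever $y_j(s)=0$.*

It remains to choose $y$ so that the maxima in (3) are close to the minima in (2). This can be done one coordinate at a time.

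**Lemma 4.** *Let $r\in(0,1]$. To every step function $f:(0,1]\to[0,1]$ one can associate a nonincreasing step function $f^*:(0,1]\to[0,1]$, so that $f_1\le f_2$ implies $f_1^*\le f_2^*$ and the following holds. If $r^2f(s')\le f(s)$ for all $s<s'$, then $f$ vanishes wherever $f^*$ does, and every level set $I=\{f^*=c\}$ satisfies*
$$r\int_I\max\{f,c\}\le\int_I\min\{f,c\}.$$

## 4 Principal-Multi-Agent Problems with a Fixed Technology

Suppose that all agents share a fixed technology with rational data, while $n$, the costs, and $g$ form the input.

If the technology is a chain, the algorithm of [CMG23, Theorem 4] applies, since its proof does not need the chain to be ordered by cost. Sampling loses only $\epsilon$. Indeed, under a monotone coupling of each agent's outcomes, the empirical reward is still supermodular on a product of chains. We show that no other technology is tractable.

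**Theorem 1.** *Fix a technology containing two FOSD-incomparable distributions. There are constants $\gamma,c>0$ such that it is NP-hard to distinguish $\mathrm{OPT}\ge\gamma$ from $\mathrm{OPT}\le2^{-cn}$. This holds for identical agents and a reward given by an explicit formula.*

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, error $0$ is achievable for a fixed technology if and only if it is a chain.

The proof uses the two incomparable actions to encode a cut. Enforcing increasing returns creates a bias toward one action, which we cancel exactly with the payment needed to induce it.

## 5 Principal-Multi-Agent Problems with Scalar Outcomes

### 5.1 Inapproximability Results

All the query bounds for scalar outcomes come from one construction.

**Lemma 5.** *Let $v_1,\dots,v_K$ be CDF vectors, and let $Q_1\ge\dots\ge Q_K$ be their coordinatewise order statistics. Let $\xi\ge0$ satisfy $\xi\cdot v_a\ge1$ for every $a$. Then the error*
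$$\Gamma:=\frac1K\sum_{u=1}^K(1-\xi\cdot Q_u)_+$$
*is unavoidable on instances in which every agent has these $K$ actions, all at zero cost. The construction chooses the outcome values $o_1<\dots<o_m$, depending on $\epsilon$.*

The reward hides a preferred action for each agent. To an algorithm that does not know these actions, it looks like a threshold that no profile reaches.

**Theorem 2.** *With scalar outcomes, the following errors are unavoidable:*

1. $\Gamma_K(\delta):=(\delta+\dots+\delta^{K-1})/K$, *for $\delta$-FOSD technologies with $K\ge2$ actions and $K+1$ outcomes;*
2. $1-1/w$, *for technologies of width at most $w$;*
3. $\delta^*/2$, *for any given pair of CDF vectors of defect $\delta^*$, with suitable outcome values.*

**Example 1.** For $K=2$, the technology in (1) has a safe action, which always gives a middle outcome, and a risky action, which gives the top outcome with probability $\delta$ and the bottom outcome otherwise. This choice alone makes error $\delta/2$ unavoidable.

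Vector outcomes are worse, because $\Omega$ need not have a largest element at which the reward is bounded.

**Proposition 1.** *For every $\delta\in(0,1)$, error $1$ is unavoidable for $\delta$-FOSD technologies with $q=\ell=m=2$.*

### 5.2 Polynomial-time Algorithms

**Theorem 3.** *With scalar outcomes, the following errors are achievable, for any numbers of agents and outcomes:*

1. $1-\sqrt{1-\delta}$, *if all technologies are $\delta$-FOSD;*
2. $1-1/\alpha$, *where $\alpha=3+1/\sqrt{2(1-\delta)}$, under the same condition;*
3. $1-1/w$, *if all technologies have width at most $w$;*
4. $\delta^*/2$, *if every agent has two actions, with defect at most $\delta^*$.*

Each bound comes from a different rounding of $\pi$. The first draws one uniform $s\in(0,1]$ and recommends $a_i(s)$ to every agent $i$, using the orders of Definition 2. This preserves the marginals, and hence the expected payment. Lemmas 3 and 4 control its loss.

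**Lemma 6.** *If all technologies are $\delta$-FOSD, then $\sqrt{1-\delta}\int_0^1L(x(s))\,ds\le\Lambda(\pi)$. In particular, $\int_0^1L(x(s))\,ds\le\Lambda(\pi)+1-\sqrt{1-\delta}$.*

Together, Theorems 2 and 3 give the table in Section 1.1.

**Corollary 1.** *With scalar outcomes, the best error is $1-1/w$ for width $w$, and $\delta/2$ for two-action $\delta$-FOSD technologies. The best error $E(\delta)$ for all $\delta$-FOSD technologies satisfies*
$$\tfrac45\big(1-\sqrt{1-\delta}\big)\le\max_{K\ge2}\Gamma_K(\delta)\le E(\delta)\le1-\sqrt{1-\delta}.$$
*Moreover, $E(\delta)=\delta/2+O(\delta^2)$ as $\delta\to0$, and $E(\delta)=1-\sqrt{2(1-\delta)}+O(1-\delta)$ as $\delta\to1$.*

## 6 Bayesian Principal-Multi-Agent Problems

Now agent $i$ has a private type $\theta_i$, which determines their costs and technology. As in [CMG23], the prior $\lambda$ on type tuples is given by listing its support. A *menu* maps reported types to a distribution over contracts. It is *dominant-strategy incentive compatible* (DSIC) if reporting truthfully and following the recommendation is optimal whatever the others report. Let $\mathrm{SUP}$ be the supremum of the principal's utility over DSIC menus.

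Incentives depend only on each agent's marginal lottery, and the rounding in Lemma 6 preserves these lotteries. This yields the following.

**Theorem 4.** *Suppose that outcomes are scalar, the prior is listed explicitly, and every type of every agent has a $\delta$-FOSD technology. In time polynomial in the instance size and $1/\epsilon$, one can compute a DSIC menu whose utility is, with high probability, at least $\mathrm{SUP}-(1-\sqrt{1-\delta})-\epsilon$.*

Theorem 2 already applies with a single type, so this error is within a factor $5/4$ of the best possible.

## A Proofs Omitted from Section 3

**Proof of Lemma 1.** Raising $x_{i,t}$ moves probability from $o_{t+1}$ to $o_t$. Thus
$$\partial_{i,t}L(x)=\mathbb E\big[g(o_{t+1},\boldsymbol\omega_{-i})-g(o_t,\boldsymbol\omega_{-i})\big]\ge0.$$
This does not depend on $x_i$. The bracket is nondecreasing in $\boldsymbol\omega_{-i}$ by IR-supermodularity, and raising $x_{-i}$ makes $\boldsymbol\omega_{-i}$ stochastically smaller. ∎

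**Proof of Lemma 2.** We use the following result [Bac19]. Let $H$ be submodular on a product of finite chains. For distributions $\nu_i$ on the chains, with quantile functions $\nu_i^{-1}$, the function
$$(\nu_1,\dots,\nu_n)\mapsto\int_0^1H\big(\nu_1^{-1}(u),\dots,\nu_n^{-1}(u)\big)\,du$$
is convex and piecewise linear. A greedy algorithm computes its value and a subgradient with polynomially many evaluations of $H$.

Draw $U$ uniformly from $(0,1]^n$. Given $x\in\mathcal D$, assign agent $i$ the outcome $o_t$ for the first $t$ with $x_{i,t}\ge U_i$, where $x_{i,m}:=1$. Let $L_U(x)$ be the resulting value of $1-g$, so that $L=\mathbb E L_U$.

Under $Q(u)$, agent $i$'s outcome is at most $o_t$ exactly when $\pi_i(\{a:v_{i,a,t}\ge U_i\})\ge u$. Hence this outcome is the $u$-quantile of the distribution $\nu_i$ of the outcome that $a\sim\pi_i$ produces under $U_i$. For fixed $U$, the distribution $\nu_i$ is linear in $\pi_i$.

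Applying the quoted result to $H=1-g$, we see that $\Lambda_U(\pi):=\int_0^1L_U(Q(u))\,du$ is convex and piecewise linear, with efficient oracles. So $\Lambda=\mathbb E\Lambda_U$ is convex.

Let $\widehat\Lambda$ be the average of $\Lambda_U$ over independent samples of $U$. Over all $\pi$ and $u$, the matrix $Q(u)$ takes at most $\ell^{n(m-1)}$ values. By Hoeffding's inequality and a union bound, $O((nm\log\ell+\log(1/\zeta))/\epsilon^2)$ samples estimate $L$ within $\epsilon$ at all these values, with probability at least $1-\zeta$. ∎

**Proof of Lemma 3.** Let $\kappa:[0,1]\to\mathcal D$ be the nondecreasing piecewise-linear path that starts at $0$ and visits the values of $y$ in increasing order. Define
$$\phi_j(z):=\int_0^1\partial_jL(\kappa(\tau))\,\kappa_j'(\tau)\,\mathbf 1\{\kappa_j(\tau)<z\}\,d\tau.$$
By Lemma 1, $\phi_j$ is nondecreasing and concave, and $\phi_j(0)=0$. Put $\psi_j(c):=\phi_j(c)/c$ for $c>0$, and $\psi_j(0):=0$.

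*Claim (1).* Integrate $\nabla L$ along the path up to $y(s)$.

*Claim (2).* For any $z\in\mathcal D$, integrating along $z\wedge\kappa(\tau)$ gives
$$L(z)\ge L(z\wedge\kappa(1))=L(0)+\sum_j\int_0^1\partial_jL(z\wedge\kappa)\,\kappa_j'\,\mathbf 1\{\kappa_j<z_j\}\,d\tau\ge L(0)+\sum_j\phi_j(z_j).$$
Apply this to $z=Q(u)$ and integrate over $u$. For uniform $u$ and $s$, the entries $Q_j(u)$ and $x_j(s)$ have the same distribution. Therefore
$$\Lambda(\pi)\ge L(0)+\sum_j\int_0^1\phi_j(x_j(s))\,ds.$$
Finally, $\phi_j(z)\ge\psi_j(c)\min\{z,c\}$ for all $z,c\in[0,1]$, by concavity and monotonicity.

*Claim (3).* Write $x=x(s)$ and $y=y(s)$. By Lemma 1,
$$L(x)\le L(x\vee y)\le L(y)+\sum_j\partial_jL(y)\,(x_j-y_j)_+.$$
Before the path reaches $y$, its gradient is at least $\nabla L(y)$. So $\partial_jL(y)\le\psi_j(y_j)$ whenever $y_j>0$. The terms with $y_j=0$ vanish by assumption. Now substitute (1). ∎

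**Proof of Lemma 4.** Let $\beta:=r/(1+r)$. For a finite union of intervals $B\subseteq(0,1]$, let $e(B)$ be the smallest maximizer over $[0,1]$ of
$$e\mapsto|B\cap(0,e]|-\beta e.$$
If $B\subseteq B'$, the two objectives differ by a nondecreasing function of $e$. Hence $e(B)\le e(B')$. Define
$$f^*(s):=\max\big(\{0\}\cup\{c>0:\ s\le e(\{f\ge c\})\}\big).$$
This is a nonincreasing step function, and it is monotone in $f$.

Now assume $r^2f(s')\le f(s)$ for $s<s'$, and let $I=(a,b]$ be a nonempty level set with value $c$. Then $a=e(\{f>c\})$, and $b=e(\{f\ge c\})$ if $c>0$. Optimality of $a$ gives
$$|\{f>c\}\cap(a,s]|\le\beta(s-a)\qquad\text{for all }s\in I.\tag{1}$$
So every $s\in I$ is preceded by a point where $f\le c$, and therefore $r^2f\le c$ on $I$. This settles the case $c=0$.

For $c>0$, optimality of $b$ gives
$$|\{f<c\}\cap(s,b]|\le(1-\beta)(b-s)\qquad\text{for all }s\in[a,b].\tag{2}$$
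For $s\in(a,b)$, let $M(s):=\max_{s\le s'\le b}f(s')$. This is nonincreasing. By (2) we have $M\ge c$, and we have just seen that $r^2M\le c$. Also $r^2M\le f$ by assumption. Consequently,
$$(f-c)_+\le(M-c)\mathbf 1\{f>c\},\qquad(c-f)_+\le(c-r^2M)\mathbf 1\{f<c\}.$$
The function $M-c$ is a nonnegative combination of indicators of initial segments of $I$. The function $c-r^2M$ is a nonnegative combination of indicators of final segments. Using (1) and (2),
$$r\int_I(f-c)_++\int_I(c-f)_+\le r\beta\int_I(M-c)+(1-\beta)\int_I(c-r^2M)=(1-r)\,c\,|I|.$$
The terms in $M$ cancel because $r\beta=(1-\beta)r^2$. Rearranging gives the claim. ∎

## B Proof of Theorem 1

We use the following result [BK99]. There are constants $\kappa_0<\kappa_1$ such that it is NP-hard to decide whether a cubic graph on $n$ vertices has a cut with at least $\kappa_1n$ edges, or only cuts with at most $\kappa_0n$ edges. We may assume that $n$ is large.

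**Construction.** Let $a,b$ be incomparable actions. There are comprehensive sets $\Omega_1,\Omega_2$ with
$$F_a(\Omega_1)<F_b(\Omega_1),\qquad F_a(\Omega_2)>F_b(\Omega_2).$$
Let $\eta$ be the least positive difference between corresponding coordinates of two outcomes. Let $\chi$ be a nondecreasing, piecewise-polynomial $C^2$ function that is $0$ on $(-\infty,-\eta]$ and $1$ on $[0,\infty)$. For $k=1,2$, put
$$u_k(z):=1-\prod_{\omega\in\Omega\setminus\Omega_k}\Big(1-\prod_{j=1}^q\chi(z_j-\omega_j)\Big).$$
Then $u_k$ is increasing, takes values in $[0,1]$, and agrees on $\Omega$ with the indicator of $\Omega\setminus\Omega_k$. Its second partial derivatives are bounded in absolute value by an integer constant $B$.

Create one agent per vertex and define
$$G(\boldsymbol\omega):=\frac1n\sum_{\{i,j\}\in E}\big(u_1(\omega_i)u_2(\omega_j)+u_2(\omega_i)u_1(\omega_j)\big)+\frac{3B}n\sum_i\|\omega_i\|_1^2.$$
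This function is increasing on the nonnegative orthant. Second partials that involve two different agents are nonnegative. Those within one agent are at least $(-6B+6B)/n=0$. Hence $G$ is IR-supermodular. On $\Omega^n$ it lies in $[0,Z]$ for a constant $Z$, and changing one outcome changes it by $O(1/n)$.

Suppose that the agents in $S$ play $a$ and the others play $b$. Let $x_i$ indicate $i\in S$, and put $d_k:=\mathbb E_{F_a}u_k-\mathbb E_{F_b}u_k$, so that $d_1>0>d_2$. The expected term of edge $\{i,j\}$ is an affine function of $x_i+x_j$, plus $2d_1d_2x_ix_j$. Since $2x_ix_j=x_i+x_j-\mathbf 1\{x_i\ne x_j\}$ and the graph is cubic,
$$\mathbb EG=\beta_0+\beta_1\frac{|S|}n+\beta_2\frac{\mathrm{cut}(S)}n$$
for constants $\beta_0\ge0$, $\beta_1$, and $\beta_2=-d_1d_2>0$. Exchanging $a$ and $b$ if necessary, we may assume $\beta_1\ge0$. Set
$$\tau:=\beta_0+\beta_2\frac{\kappa_0+\kappa_1}2,\qquad\Delta:=\beta_2\frac{\kappa_1-\kappa_0}2,\qquad g:=\frac{(G-\tau)_+}Z.$$

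Let $\rho:=\max\{1-F_b(\omega)/F_a(\omega):F_a(\omega)>0\}>0$, attained at $\omega^*$. Action $b$ costs $0$, action $a$ costs $c_a:=\rho\beta_1/(nZ)$, and every other action costs $1$.

A payment vector $p$ that induces $a$ satisfies $c_a\le(F_a-F_b)\cdot p\le\rho\,F_a\cdot p$. Paying $c_a/(\rho F_a(\omega^*))$ on $\omega^*$ alone attains equality. For large $n$ this amount is below $1$, so no action of cost $1$ is preferred. Thus $\widehat P_{i,a}=\beta_1/(nZ)$ and $\widehat P_{i,b}=0$.

**Completeness.** If $\mathrm{cut}(S)\ge\kappa_1n$, the principal's utility is at least $(\mathbb EG-\tau-\beta_1|S|/n)/Z\ge\Delta/Z$.

**Soundness.** Inducing an action of cost $1$ requires an expected payment of at least $1$, and so yields no positive utility. Every other profile corresponds to a set $S$. If $\mathrm{cut}(S)\le\kappa_0n$, its utility is at most
$$\frac1Z\,\mathbb E\big(G-\tau-\beta_1|S|/n\big)_+\le\frac1Z\,\mathbb E\big(G-\mathbb EG-\Delta\big)_+\le\Pr[G-\mathbb EG>\Delta].$$
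By McDiarmid's inequality, this is $2^{-\Omega(n)}$. ∎

## C Proofs Omitted from Section 5

**Proof of Lemma 5.** Let $W:=\|\xi\|_1$, and choose $\eta\in(0,1)$ with $(2+W)\eta\le\epsilon/2$.

*Construction.* Put $o_t:=1-\eta^{t-1}$ for $t<m$, and $o_m:=1$. For $t<m$, the function
$$\chi_t(z):=\min\{1,(1-z)/\eta^{t-1}\}$$
is concave and nonincreasing. It equals $1$ on $o_1,\dots,o_t$, and lies in $[0,\eta]$ on the remaining outcomes. So its mean under action $a$ is between $v_{a,t}$ and $v_{a,t}+\eta$.

Choose permutations $\rho_t$ of $[K]$ with $v_{a,t}=Q_{\rho_t(a),t}$. For $\sigma\in[K]^n$ and $u\in[K]$, define
$$Y_u(\boldsymbol\omega):=1-\eta-\frac Kn\sum_i\ \sum_{t:\,\rho_t(\sigma_i)=u}\xi_t\chi_t(\omega_i),\qquad g_\sigma:=\Big(\frac1K\sum_u\max\{Y_u,-2\eta\}\Big)_+.$$
Each $Y_u$ is a sum of convex nondecreasing functions of single outcomes. Hence $g_\sigma$ is increasing and IR-supermodular, and it lies in $[0,1]$ on $\Omega^n$. Draw $\sigma$ uniformly at random.

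*Completeness.* The zero contract induces the profile $\sigma$. Averaging over $\sigma$ and the outcomes of this profile gives $\mathbb EY_u\ge1-\xi\cdot Q_u-(1+W)\eta$. By Jensen's inequality,
$$\mathbb E_\sigma\mathrm{OPT}\ge\Gamma-(2+W)\eta\ge\Gamma-\epsilon/2.$$
Since $\mathrm{OPT}\le1$, the event $\mathrm{OPT}\ge\Gamma-\epsilon$ has probability at least $\epsilon/2$.

*Soundness.* The average
$$\bar Y:=\frac1K\sum_uY_u=1-\eta-\frac1n\sum_{i,t}\xi_t\chi_t(\omega_i)$$
does not depend on $\sigma$. Suppose that $|Y_u-\bar Y|\le\eta$ for all $u$. If $\bar Y\ge-\eta$, then all $Y_u\ge-2\eta$. Otherwise, all $Y_u<0$. In both cases $g_\sigma=\bar Y_+$.

For fixed $\boldsymbol\omega\in\Omega^n$, we have $\mathbb E_\sigma Y_u=\bar Y$, and the agents contribute independent terms of size at most $KW/n$. By Hoeffding's inequality,
$$\Pr_\sigma\big[g_\sigma(\boldsymbol\omega)\ne\bar Y(\boldsymbol\omega)_+\big]\le\zeta:=2K\exp\big(-2\eta^2n/(KW)^2\big).$$

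Fix the algorithm's coins and answer its $T$ queries with $\bar Y_+$. Its queries and its output profile are then independent of $\sigma$. Its run on $g_\sigma$ differs with probability at most $T\zeta$.

Under any profile, $\mathbb E\bar Y\le-\eta$, because $\xi\cdot v_a\ge1$ for every action $a$. Hence $\Pr[\bar Y>0]\le\exp(-2\eta^2n/W^2)$. Counting the realized outcome as one more query, the algorithm's expected reward is at most
$$(T+1)\zeta+\exp(-2\eta^2n/W^2).$$
Conditioning on $\mathrm{OPT}\ge\Gamma-\epsilon$ multiplies this bound by at most $2/\epsilon$. The lemma follows for a small enough $c$. ∎

**Proof of Theorem 2.** (1) For $a,t\in[K]$, put $b_t:=(1-\delta)^{K-t}$, $\xi_t:=\delta^{K-t}/b_t$, and
$$v_{a,t}:=\begin{cases}0&t<a,\\ b_t&t=a,\\ (1-\delta)b_t&t>a.\end{cases}$$
These are CDF vectors on $K+1$ outcomes, since $b_t=(1-\delta)b_{t+1}$. They are $\delta$-FOSD in the order $1,\dots,K$. Indeed, if $j<k$ and $v_{k,t}>0$, then $t>j$, so $v_{j,t}=(1-\delta)b_t\ge(1-\delta)v_{k,t}$. Moreover,
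$$\xi\cdot v_a=\delta^{K-a}+(1-\delta)\sum_{t>a}\delta^{K-t}=1.$$
For $u\ge2$, we have $Q_{u,t}=(1-\delta)b_t\,\mathbf 1\{t\ge u\}$. Thus $1-\xi\cdot Q_u=\delta^{K-u+1}$, and Lemma 5 gives $\Gamma_K(\delta)$.

(2) The case $w=1$ is trivial. Otherwise, take $K=w$ in (1) and let $\delta\to1$.

(3) Assume $\delta^*>0$. By Definition 3,
$$1-\delta^*=\max\{y_1+y_2:\ y_1v_1+y_2v_2\le v_1\wedge v_2,\ y\ge0\}.$$
Linear programming duality gives $\xi\ge0$ with $\xi\cdot v_1\ge1$, $\xi\cdot v_2\ge1$, and $\xi\cdot(v_1\wedge v_2)=1-\delta^*$. Apply Lemma 5 with $K=2$. ∎

**Proof of Proposition 1.** Let $\Omega$ consist of the unit vectors $e_1,e_2$. Action $a\in\{1,2\}$ is free, and yields $e_a$ with probability $1/(2-\delta)=:1/2+2b$. This technology is $\delta$-FOSD.

For a uniformly random $\sigma\in\{1,2\}^n$, let $g_\sigma(\boldsymbol\omega):=\sum_\tau\prod_i\omega_{i,\tau_i}$. The sum is over those $\tau\in\{1,2\}^n$ that agree with $\sigma$ in at least $(1/2+b)n$ positions. A polynomial with nonnegative coefficients is increasing and IR-supermodular, and on $\Omega^n$ this one is the indicator of such agreement.

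By Hoeffding's inequality, the profile $\sigma$ earns at least $1-\exp(-2b^2n)$. A fixed query in $\Omega^n$ returns $1$ with probability at most $\exp(-2b^2n)$. Conclude as in Lemma 5, answering every query with $0$. ∎

**Proof of Lemma 6.** Let $r:=\sqrt{1-\delta}$. Each entry $x_j(\cdot)$ satisfies the hypothesis of Lemma 4. Put $y_j:=x_j^*$. Since the map $f\mapsto f^*$ is monotone, the rows of $y(s)$ are nondecreasing. So $y$ is a nonincreasing step function with values in $\mathcal D$.

The weight $\psi_j(y_j(s))$ is constant on each level set of $y_j$. Lemma 3(3), Lemma 4, and Lemma 3(2) now give, in turn,
$$\begin{aligned}r\int L(x(s))\,ds&\le L(0)+r\sum_j\int\psi_j(y_j)\max\{x_j,y_j\}\\&\le L(0)+\sum_j\int\psi_j(y_j)\min\{x_j,y_j\}\le\Lambda(\pi).\end{aligned}$$
The second claim follows from $L\le1$. ∎

**Proof of Theorem 3.** Call one minus the principal's utility the *shortfall*. Compute $\pi$ with $C(\pi)\le1-\mathrm{OPT}+2\epsilon$. For each claimed error $\gamma$, we give a random inducible profile whose expected shortfall, under the cheapest inducing contract, is at most $C(\pi)+\gamma$ or at most $C(\pi)/(1-\gamma)$.

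Either bound suffices. The zero contract has shortfall at most $1$, and $\min\{1,z/(1-\gamma)\}\le z+\gamma$ for all $z\ge0$. Shortfalls are nonnegative. So if the expected shortfall is below $1$, then by Markov's inequality each draw is within $\epsilon$ of it, or better, with probability at least $\epsilon/2$. We draw polynomially many profiles, add the zero contract, estimate all utilities by sampling, and return the best.

*Claim (1).* This is Lemma 6.

*Claim (2).* Let $r:=\sqrt{1-\delta}$ and $s_0:=1/\alpha\le1/3$. Each agent $i$ independently draws $s$ with density
$$h(s):=\frac{2(s-s_0)_+}{(1-s_0)^2}$$
and is recommended $a_i(s)$. Since $h\le2/(1-s_0)\le\alpha$, the expected payment is at most $\alpha$ times that in $C(\pi)$. The expected loss is $L(y)$, where $y:=\int h(s)x(s)\,ds$. By Lemma 3(1) and 3(2), applied to the constant function $y$, we get $L(y)\le\alpha\Lambda(\pi)$ as soon as
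$$\int_0^1\min\{x_j(s),y_j\}\,ds\ge s_0y_j\qquad\text{for all }j.$$

Fix $j$ with $y_j>0$, and let $f:=x_j/y_j$, so that $\int hf=1$. Put $\mu:=\int\min\{f,1\}$ and $b:=|\{f>1\}|\le\mu$. Suppose for contradiction that $\mu<s_0$.

Let $s>s_0$. The points before $s$ where $f\le1$ have measure at least $s-b\ge s-s_0$. At each of them $f\ge r^2f(s)$, and the integral of $f$ over them is at most $\mu-b$. Hence
$$h(s)f(s)\le\frac{2(\mu-b)}{r^2(1-s_0)^2}.$$
Use this bound on $\{f>1\}$, and use $h\le2/(1-s_0)$ elsewhere. With $z:=s_0/(1-s_0)$, we get
$$1=\int hf\le\frac{2b(\mu-b)}{r^2(1-s_0)^2}+\frac{2(\mu-b)}{1-s_0}<\frac{z^2}{2r^2}+2z.$$
But $1/z=2+1/(\sqrt2r)$, so $z^{-2}-2z^{-1}\ge1/(2r^2)$. Thus the right-hand side is at most $1$, a contradiction.

*Claim (3).* Partition each agent's actions into at most $w$ chains, which can be done by bipartite matching. Select a chain of $\pi_i$-mass at least $1/w$, and order it from worst to best. Draw one uniform $s$, and recommend to each agent the $s$-quantile of $\pi_i$ conditioned on the selected chain.

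The expected payment grows by a factor of at most $w$. The actions of the chain up to the recommended one have mass at least $s/w$, and their CDF vectors are at least that of the recommended action. So the recommended matrix is at most $Q(s/w)$. The expected loss is therefore at most $\int_0^1L(Q(s/w))\,ds\le w\Lambda(\pi)$.

*Claim (4).* Draw $u$ uniformly from $(0,1/2)$, and toss one fair coin. An agent with $\pi_i(a)>1-u$ for some action $a$ is recommended $a$. Call the other agents *undecided*. On heads, each undecided agent independently uses the mixture of Definition 3. On tails, they use that mixture with its two probabilities exchanged.

An agent is undecided with probability $2\min_a\pi_i(a)$, and then plays each action with probability $1/2$. So the marginals are preserved.

For almost every $u$, an undecided agent's rows in $Q(u)$ and $Q(1-u)$ are $v_{i,1}\vee v_{i,2}$ and $v_{i,1}\wedge v_{i,2}$, respectively. For every other agent, both rows equal the CDF vector of the recommended action.

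On tails, the loss is therefore at most $L(Q(u))$. On heads, the CDF matrix $z$ satisfies $(1-\delta^*)z\le Q(1-u)$. By Lemma 1,
$$L(Q(1-u))\ge(1-\delta^*)L(z)\ge L(z)-\delta^*.$$
Averaging over the coin and $u$ bounds the expected loss by $\Lambda(\pi)+\delta^*/2$. ∎

**Proof of Corollary 1.** The exact values and the estimate for $\delta\to0$ follow directly from Theorems 2 and 3.

Let $r:=\sqrt{1-\delta}$. Since $1-\delta^k\le kr^2$,
$$1-\Gamma_K=\frac1K\Big(1+\sum_{k=1}^{K-1}(1-\delta^k)\Big)\le\frac1K+\frac{(K-1)r^2}2.$$
Taking $K=\lceil\sqrt2/r\rceil$ gives $\Gamma_K\ge1-\sqrt2r$. Theorem 3(2) gives $E(\delta)\le1-\sqrt2r+O(r^2)$. This proves the estimate for $\delta\to1$.

For the factor $4/5$, there are three ranges.

- If $r\le1/4$, then $1-\sqrt2r\ge\frac45(1-r)$.
- If $1/4\le r\le3/5$, then $\Gamma_3/(1-r)=(1+r)(2-r^2)/3\ge4/5$. Indeed, this expression is concave in $r$, and the inequality holds at both endpoints.
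- If $3/5\le r<1$, then $\Gamma_2/(1-r)=(1+r)/2\ge4/5$. ∎

## D Proofs Omitted from Section 6

**Proof of Theorem 4.** We linearize the incentive constraints as in [CMG23, Section 6]. Let $\mathcal S$ be the support of $\lambda$. For each $\boldsymbol\theta\in\mathcal S$, agent $i$, and action $a$ that is inducible for type $\theta_i$, introduce:

- a probability $\pi_{\boldsymbol\theta,i}(a)\ge0$, with $\sum_a\pi_{\boldsymbol\theta,i}(a)=1$;
- a vector $z_{\boldsymbol\theta,i,a}\in\mathbb R^m_+$, which stands for that probability times a payment vector.

For all $i$ and all $\boldsymbol\theta,\boldsymbol\theta'\in\mathcal S$ with $\boldsymbol\theta_{-i}=\boldsymbol\theta'_{-i}$, including $\boldsymbol\theta'=\boldsymbol\theta$, require
$$\sum_a\big(F_{i,\theta_i,a}\cdot z_{\boldsymbol\theta,i,a}-c_{i,\theta_i,a}\,\pi_{\boldsymbol\theta,i}(a)\big)\ \ge\ \sum_a\max_{b\in A}\big(F_{i,\theta_i,b}\cdot z_{\boldsymbol\theta',i,a}-c_{i,\theta_i,b}\,\pi_{\boldsymbol\theta',i}(a)\big).\tag{3}$$
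With auxiliary variables for the maxima, this is a polyhedron of polynomial size. Over it, minimize the convex function
$$J:=\sum_{\boldsymbol\theta\in\mathcal S}\lambda_{\boldsymbol\theta}\Big(\Lambda_{\boldsymbol\theta}(\pi_{\boldsymbol\theta})+\sum_{i,a}F_{i,\theta_i,a}\cdot z_{\boldsymbol\theta,i,a}\Big),$$
where $\Lambda_{\boldsymbol\theta}$ is the function $\Lambda$ for the technologies of $\boldsymbol\theta$.

*From a menu to a feasible point.* Given a DSIC menu, group each agent's contracts by the recommended action. The resulting point satisfies (3), because grouping can only decrease the right-hand side. It has the same expected payment as the menu. By convexity, $\Lambda_{\boldsymbol\theta}(\pi_{\boldsymbol\theta})$ is at most the menu's expected loss at $\boldsymbol\theta$. Hence $\min J\le1-\mathrm{SUP}$. By Lemma 2, we can compute a feasible point with $J\le1-\mathrm{SUP}+2\epsilon$.

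*Making all probabilities positive.* For each agent, list one inducing payment vector, of polynomial bit length, for each pair of a type and an action inducible for it. Offer the agent a uniformly random vector from this list, regardless of the reports. Recommend the listed action if the reported type is the listed one, and any best response otherwise.

This menu is DSIC, so it gives a feasible point in which all probabilities are positive. Let $P$ be its expected payment. Mix this point into our solution with weight $\epsilon/(1+P)$. By convexity, $J$ increases by at most $\epsilon$.

*From a feasible point to a menu.* On a report $\boldsymbol\theta\in\mathcal S$, draw a profile from $\pi_{\boldsymbol\theta}$ by the rounding of Lemma 6. When recommending $a$ to agent $i$, offer the payments $z_{\boldsymbol\theta,i,a}/\pi_{\boldsymbol\theta,i}(a)$.

Constraint (3) with $\boldsymbol\theta'=\boldsymbol\theta$ makes every recommendation a best response. The other constraints rule out profitable misreports within $\mathcal S$.

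On a report outside $\mathcal S$, consider the lotteries that agent $i$ receives at tuples in $\mathcal S$ with the same $\boldsymbol\theta_{-i}$. Give the agent the one that their reported type prefers, or zero payments if there is none, and recommend best responses. For every report of the others, each type now receives its favorite among a fixed set of lotteries. So the menu is DSIC.

Its expected payment is the one in $J$. By Lemma 6, its expected loss at each $\boldsymbol\theta\in\mathcal S$ exceeds $\Lambda_{\boldsymbol\theta}(\pi_{\boldsymbol\theta})$ by at most $1-\sqrt{1-\delta}$. Rescaling $\epsilon$ completes the proof. ∎
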